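\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
{\theorembodyfont{\rmfamily}
\newtheorem{definition}[theo]{Definition}
}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$}

\begin{document}

\title{On the characterization of four egalitarian values for cooperative
games with level structures: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give one short proof of the four axiomatic characterizations
of egalitarian values for transferable utility games with level structures due
to Alonso-Meijide, Costa, Garc\'{\i}a-Jurado and Gon\c{c}alves-Dosantos. The
axioms are the original ones, and the numbers of players and levels are finite
but arbitrary. Uniqueness is obtained by examining a single coalition and a
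single pair of unions, without deriving any payoff formula. The argument also
repairs a step in the original proof of the third characterization.
\end{abstract}

\noindent\textbf{Keywords:} level structures, egalitarian values,
axiomatization, nullifying players, dummifying players.

\section{Introduction}

Agents who share a cost often belong to groups, which in turn belong to larger
groups. Equal sharing can then be understood in several ways, and axiomatic
characterizations explain what is at stake in choosing one of them.

For games without groups the picture is well known. Shapley (1953)
characterizes his value with the help of the unanimity games. Van den Brink
(2007) obtains the equal division value by putting nullifying players in the
place of null players; his proof uses the standard games, in which only one
coalition has a non-zero worth. Casajus and H\"{u}ttner (2014) show that
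dummifying players lead in the same way to the equal surplus division value of
Driessen and Funaki (1991).

Groups are modelled by the a priori unions of Owen (1977) and, when they are
nested, by level structures (see also Winter, 1989). Alonso-Meijide et al.\
(2020) characterize four egalitarian values for games with a priori unions.
One of these is carried over to level structures by Hu and Li (2021), and the
other three by Alonso-Meijide et al.\ (2024), whose Theorems 4.1--4.4
characterize all four. The proofs given there, the only ones we know of,
treat the values one at a time. Each uses its own decomposition of the game
into standard, unanimity or additive games, and calculates the payoffs in
every summand.

In this paper we prove these four theorems together. Suppose that two
different values satisfy the same list of axioms. We select a maximal
coalition whose standard game, suitably scaled, separates them, and then the
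highest level at which they disagree in that game. The first choice makes the
standard and the unanimity game of the coalition interchangeable, so that no
decomposition has to be designed for each value. The second reduces the level
structure to two unions. The values, the axioms and the two families of games
all come from the works cited above, and an extremal choice is of course a
familiar form of induction. Our contribution is the resulting common argument,
together with the repair of one step of the original proofs. No earlier
characterization is used.

Section~\ref{Sec:exa} illustrates the values and one idea of the proof with
three players. Section~\ref{Sec:val} contains the definitions, and
Section~\ref{Sec:axi} the theorem and its proof. Section~\ref{Sec:con}
compares this proof with the original ones.

\section{An example}\label{Sec:exa}

Three firms buy a network connection for 16 monetary units. Firms 1 and 2
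occupy one site and firm 3 occupies another. On their own the firms would pay
6, 10 and 8, and the sites would pay 12 and 8.

The bill can be shared from the top down. Each site pays a reference amount,
and the difference between the bill and the sum of these amounts is split
evenly between the sites. The share of each site is then divided among its
firms in the same manner. The four values studied below differ only in their
reference amounts, as Table~\ref{table1} shows. This will allow us to verify
their properties all at once.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Value & Site references & Firm references & Allocation\\ \hline
LED & $(0,0)$ & $(0,0,0)$ & $(4,4,8)$\\ \hline
LESD$^1$ & $(12,8)$ & $(0,0,0)$ & $(5,5,6)$\\ \hline
LESD$^2$ & $(12,8)$ & $(6,10,8)$ & $(3,7,6)$\\ \hline
LESD$^3$ & $(16,8)$ & $(6,10,8)$ & $(4,8,4)$\\ \hline
\end{tabular}
\end{center}
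\caption{Reference amounts and allocations}
\label{table1}
\end{table}

Consider also an extra service, with cost 1, that a coalition needs exactly
when it includes both firms 1 and 2. Compare it with a second service, with
the same cost, that is needed exactly when firm 1 is present. Coalitions of
whole sites see no difference between the two. Hence an additive and efficient
rule that treats indistinguishable sites alike must charge each site the same
for both services. If the rule charges the second service to firm 1, then
firm 3 pays nothing for the first. This comparison is the last step of our
proof.

\section{Level games and the four egalitarian values}\label{Sec:val}

We adopt the model of Alonso-Meijide et al.\ (2024). Let $N$ be a finite
non-empty set of players. A TU-game on $N$ is a map $v:2^N\to\mathbb{R}$ with
$v(\emptyset)=0$. We write $v(i)$ for $v(\{i\})$ and, if $x\in\mathbb{R}^N$,
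we write $x(S)$ for $\sum_{i\in S}x_i$.

A level structure is a sequence
$\mathcal{L}=(\mathcal{C}_0,\ldots,\mathcal{C}_{k+1})$ of partitions of $N$,
with $k\geq0$, in which $\mathcal{C}_0$ consists of the singletons,
$\mathcal{C}_{k+1}=\{N\}$, and each partition refines the next one (possibly
with equality). The members of $\mathcal{C}_l$ are the unions of level $l$,
and $C_l(i)$ is the one that contains player $i$. For a union $P$ of level
$l\geq1$, let $\lfloor P\rfloor=\{C\in\mathcal{C}_{l-1}:C\subseteq P\}$. We
call two distinct members of $\lfloor P\rfloor$ \emph{siblings}.

A value $g$ associates a vector of $\mathbb{R}^N$ with each level game
$(N,v,\mathcal{L})$. None of the properties below involves a change of $N$ or
of $\mathcal{L}$, so we fix both arbitrarily and write $g(v)$.

\begin{definition}\label{def}
Let $\pi_l(i)=\prod_{t=1}^{l}|\lfloor C_t(i)\rfloor|$, with $\pi_0(i)=1$. The
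four egalitarian values are given by
\begin{align*}
LED_i(v)&=\frac{v(N)}{\pi_{k+1}(i)},\\
LESD^1_i(v)&=\frac{v(C_k(i))}{\pi_k(i)}
 +\frac{v(N)-\sum_{C\in\mathcal{C}_k}v(C)}{\pi_{k+1}(i)},\\
LESD^2_i(v)&=v(i)+\sum_{l=1}^{k+1}
 \frac{v(C_l(i))-\sum_{C\in\lfloor C_l(i)\rfloor}v(C)}{\pi_l(i)},\\
LESD^3_i(v)&=v(i)+\frac{v(N)-\sum_{j\in N}v(j)}{\pi_{k+1}(i)}.
\end{align*}
\end{definition}

Players $i$ and $j$ are \emph{indistinguishable} in $v$ if
$v(S\cup\{i\})=v(S\cup\{j\})$ whenever $S$ contains neither of them. Player
$i$ is \emph{nullifying} if $v(S)=0$ whenever $i\in S$, and \emph{dummifying}
if $v(S)=\sum_{j\in S}v(j)$ whenever $i\in S$. These terms apply to the unions
of level $l$ through the quotient game $v^l$, whose player set is
$\mathcal{C}_l$ and which is given by $v^l(R)=v(\bigcup_{C\in R}C)$ for
$R\subseteq\mathcal{C}_l$.

\section{Axiomatic characterizations}\label{Sec:axi}

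We first list the properties of a value $g$ that appear in the
characterizations. Each is required for all games $v$ and $w$ on $N$.

\medskip
\noindent\textbf{Efficiency.} $\sum_{i\in N}g_i(v)=v(N)$.

\medskip
\noindent\textbf{Additivity.} $g(v+w)=g(v)+g(w)$.

\medskip
\noindent\textbf{Symmetry among unions on each level} (symmetry, for short).
If two siblings $C,D\in\mathcal{C}_l$ are indistinguishable in $v^l$, then
$\sum_{i\in C}g_i(v)=\sum_{i\in D}g_i(v)$.

\medskip
\noindent\textbf{Weak symmetry among unions on each level} (weak symmetry).
The previous condition holds whenever $v(i)=0$ for all $i\in N$.

\medskip
The remaining four, which we call \emph{player properties}, each prescribe the
payoff of a player who meets a certain hypothesis.

\medskip
\noindent\textbf{Nullifying player property.} If $i$ is nullifying in $v$,
then $g_i(v)=0$.

\medskip
\noindent\textbf{Dummifying level/nullifying player property.} If $C_k(i)$ is
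dummifying in $v^k$ and $i$ is nullifying in the restriction of $v$ to
$C_k(i)$, then $g_i(v)=0$.

\medskip
\noindent\textbf{Dummifying unions for a player property.} If $C_l(i)$ is
dummifying in $v^l$ for every $l\in\{0,\ldots,k\}$, then $g_i(v)=v(i)$.

\medskip
\noindent\textbf{Dummifying player property.} If $i$ is dummifying in $v$,
then $g_i(v)=v(i)$.

\medskip
Parts (a)--(d) of the next result are Theorems 4.1--4.4 of Alonso-Meijide et
al.\ (2024).

\begin{theo}\label{main}
A value for level games satisfies efficiency, additivity and
\begin{itemize}
\item[(a)] symmetry and the nullifying player property if and only if it is
$LED$;
\item[(b)] symmetry and the dummifying level/nullifying player property if and
only if it is $LESD^1$;
\item[(c)] symmetry and the dummifying unions for a player property if and
only if it is $LESD^2$;
\item[(d)] weak symmetry and the dummifying player property if and only if it
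is $LESD^3$.
\end{itemize}
\end{theo}

\begin{proof}
\emph{Existence.} The four values are linear in $v$, hence additive. Each
satisfies its player property, because the hypothesis of that property makes
every numerator in its formula vanish. Indeed, in (a) it gives $v(N)=0$; in
(b), $v(C_k(i))=0$ and $v(N)=\sum_{C\in\mathcal{C}_k}v(C)$; in (c),
$v(C_l(i))=\sum_{C\in\lfloor C_l(i)\rfloor}v(C)$ for $1\leq l\leq k+1$, since
$C_{l-1}(i)$ is dummifying in $v^{l-1}$; and in (d),
$v(N)=\sum_{j\in N}v(j)$.

For the other two properties we use reference amounts. Put $r_{k+1}(N)=v(N)$
and, for $l\leq k$ and $C\in\mathcal{C}_l$, let $r_l(C)$ be
$$\text{(a) }0,\qquad
\text{(b) }\begin{cases}v(C)&\text{if }l=k,\\0&\text{if }l<k,\end{cases}\qquad
\text{(c) }v(C),\qquad
\text{(d) }\sum_{j\in C}v(j).$$
For $m\geq1$ and $P\in\mathcal{C}_m$, put
$d_m(P)=r_m(P)-\sum_{C\in\lfloor P\rfloor}r_{m-1}(C)$. We claim that the
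vector $y$ assigned to $v$ by the corresponding value satisfies
\begin{equation}\label{totals}
y(C_l(i))=r_l(C_l(i))+\sum_{m=l+1}^{k+1}
\frac{d_m(C_m(i))}{\prod_{t=l+1}^{m}|\lfloor C_t(i)\rfloor|}
\qquad(i\in N,\ 0\leq l\leq k+1).
\end{equation}
For $l=0$ this is Definition~\ref{def}. To pass from $l$ to $l+1$, add up
(\ref{totals}) over the members of $\lfloor P\rfloor$, where $P=C_{l+1}(i)$.
The sum over $m$ is the same for all of them, so the factor
$|\lfloor P\rfloor|$ cancels from every denominator. The term $m=l+1$ becomes
$d_{l+1}(P)$, which together with $\sum_{C\in\lfloor P\rfloor}r_l(C)$ makes
$r_{l+1}(P)$. This proves the claim.

For $l=k+1$, (\ref{totals}) is efficiency. For siblings $C,D\in\mathcal{C}_l$
it gives $y(C)-y(D)=r_l(C)-r_l(D)$. In (a)--(c) this is zero when $C$ and $D$
are indistinguishable, since then $v(C)=v(D)$. In (d) it is zero when all
individual worths are zero.

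\medskip
\noindent\emph{Uniqueness.} Let $g$ and $g'$ satisfy the properties in one of
the four parts, and suppose that $h=g-g'$ is not identically zero. Then $h$ is
additive and symmetric (weakly so in (d)), and the coordinates of $h(v)$ add
up to zero. Call a player \emph{settled} in $v$ if the hypothesis of the
relevant player property holds for that player. If $i$ is settled in $v$, then
$h_i(v)=0$.

\smallskip
\emph{Step 1: a maximal coalition.} For $\emptyset\neq T\subseteq N$, let
$e_T$ be the game that is $1$ at $T$ and $0$ elsewhere, and let
$u_T=\sum_{S\supseteq T}e_S$ be the unanimity game of $T$. Every game $v$
equals $\sum_T v(T)e_T$, so there is a coalition $T$ such that
$h(\alpha e_T)\neq0$ for some $\alpha\in\mathbb{R}$. Take $T$ maximal under
inclusion with this property, fix such an $\alpha$, and write $e=\alpha e_T$
and $u=\alpha u_T$. By maximality and additivity,
$$x:=h(e)=h(u)\neq0.$$
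In (c) and (d) all players are settled in the additive games
$\alpha u_{\{j\}}$, so
\begin{equation}\label{additive}
h(\alpha u_{\{j\}})=0\quad\text{for all }j\in N.
\end{equation}
In these two parts $T$ is therefore not a singleton. In particular, weak
symmetry applies to $e$ in (d).

\smallskip
\emph{Step 2: a highest level.} Let $l$ be the highest level with a union $C$
such that $x(C)\neq0$. As $x(N)=0$, we have $l\leq k$. The union of level
$l+1$ that contains $C$ has total zero, so $C$ has a sibling $D$ with
\begin{equation}\label{signs}
x(C)\,x(D)<0.
\end{equation}
By (weak) symmetry, $C$ and $D$ are not indistinguishable in $e^l$. Since $e$
vanishes except at $T$, the coalition $T$ contains one of them and is disjoint
from the other. Exchanging their names if necessary, we assume that
$C\subseteq T$ and $D\cap T=\emptyset$.

\smallskip
\emph{Step 3: the contradiction.} Every $i\in D$ is nullifying in $e$.
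Moreover, if $T\notin\mathcal{C}_m$, then $C_m(i)$ is dummifying in $e^m$,
because both sides of the defining equality are zero. Thus all members of $D$
are settled in $e$, and $x(D)=0$ contradicts (\ref{signs}), unless we are in
one of the following two cases. (In (d), recall that $T\notin\mathcal{C}_0$.)
\begin{itemize}
\item Part (b), with $T\in\mathcal{C}_k$. The game $u^k$ is additive, so all
its players are dummifying. For $i\in D$, the union $C_k(i)$ is disjoint from
$T$, so $u$ vanishes on its subsets. Hence all members of $D$ are settled in
$u$, and $x(D)=0$.
\item Part (c), with $T\in\mathcal{C}_m$ for some $m\leq k$. As $T$ contains
$C$ but not its sibling $D$, we have $m\leq l$, and so $T=C$. Take $j\in C$
and put $w=u-\alpha u_{\{j\}}$. A coalition made up of unions of level $l$
contains $C$ if and only if it contains $j$, so $w^l=0$. By (\ref{additive})
we have $h(w)=x$, and symmetry applied to $w$ gives $x(C)=x(D)$.
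\end{itemize}
Both conclusions contradict (\ref{signs}). Therefore $g=g'$.
\end{proof}

\section{Concluding remarks}\label{Sec:con}

Steps 1--3 take the place of four uniqueness proofs. For parts (b) and (c),
Alonso-Meijide et al.\ (2024) split $v$ into $2$ and $k+2$ auxiliary games,
respectively, and expand these further. They then determine the payoffs in
each summand, with separate cases according to how its coalition meets
$\mathcal{C}_k$. Here the equality $h(e)=h(u)$ replaces the auxiliary games,
and inequality (\ref{signs}) replaces the descents through the levels, whose
details are left to the reader in that paper. The observation on unanimity
games in the first case of Step 3 is theirs, and already appears in
Alonso-Meijide et al.\ (2020).

The second case of Step 3 repairs the proof of Theorem 4.3 in the arXiv
version of Alonso-Meijide et al.\ (2024). That proof considers a multiple of
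the unanimity game of a union $C$ of level $l$, and asserts that every union
of level at most $l$ lying outside $C$ is dummifying in its quotient game. The
first extra service in Section~\ref{Sec:exa} is a counterexample: in
$u_{\{1,2\}}$ the grand coalition is worth $1$ and each player is worth $0$,
so player 3 is not dummifying. The analogous step in Alonso-Meijide et al.\
(2020) is correct, because the axiom used there asks the player to be
dummifying only within the player's own union. Theorem~\ref{main}(c) shows
that the characterization for level structures is nevertheless true exactly as
it was stated.

\section*{References}

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I,
Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games
with a priori unions. TOP 28, 672-688.

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I,
Gon\c{c}alves-Dosantos JC (2024). On egalitarian values for cooperative games
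with level structures. arXiv:2401.16938.

\noindent Casajus A, H\"{u}ttner F (2014). Null, nullifying, or dummifying
players: The difference between the Shapley value, the equal division value,
and the equal surplus division value. Economics Letters 122, 167-169.

\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity
between game theoretic solutions. OR Spektrum 13, 15-30.

\noindent Hu XF, Li DF (2021). The equal surplus division value for
cooperative games with a level structure. Group Decision and Negotiation 30,
1315-1341.

\noindent Owen G (1977). Values of games with a priori unions. In:
Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer,
76-88.

\noindent Shapley LS (1953). A value for $n$-person games. In: Contributions
to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University
Press, 307-317.

\noindent van den Brink R (2007). Null or nullifying players: the difference
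between the Shapley value and equal division solutions. Journal of Economic
Theory 136, 767-775.

\noindent Winter E (1989). A value for cooperative games with levels structure
of cooperation. International Journal of Game Theory 18, 227-240.

\end{document}
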